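# Polynomial Mixing of Formal Concept Sampling for Almost All Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boley, Gärtner and Grosskreutz introduced a Metropolis-Hastings algorithm for sampling formal concepts and proved that it converges, without giving a rate. We bound its mixing time on every context in terms of a combinatorial width, and we show that this bound is polynomial for almost all contexts.

Consider $n$ attributes, $m$ objects and independent entries, with arbitrary attribute frequencies of at most $\theta<1$. With high probability the chain is $\epsilon$-close to its target, from any start, after $(nm)^{O(1/(1-\theta))}R\ln(2R/\epsilon)$ steps. Here $R$ is the ratio of the largest to the smallest target probability. The same holds for uniformly random contexts with prescribed row sums, or prescribed column sums, of density at most $\theta$. For fixed $\theta$ this yields a fully polynomial approximation scheme for the number of concepts of such contexts. For independent entries of one fixed density and polynomially related $n$ and $m$, we also give a direct sampler that is asymptotically uniform and takes expected time $(n+m)^{1+o(1)}$.

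## 1 Introduction

We study how long a random walk on a concept lattice has to run before its position is a reliable sample. The walk is that of Boley, Gärtner and Grosskreutz [2]. It moves between the closed itemsets of a binary database by adding one attribute or one object and taking the closure.

The main theorem of that paper [2, Theorem 3] says that, for every strictly positive target distribution, the distance from the target tends to zero. It does not say when to stop. The authors exhibit databases that need exponentially many steps. For their experiments they assume that such bottlenecks are atypical and use a heuristic polynomial step number.

We prove that bottlenecks are atypical, and we do so for the unchanged algorithm.

**1.1 Outline and Contributions** Write $n$ and $m$ for the numbers of attributes and objects, $M=\max\{n,m\}$, and $R$ for the ratio of the largest to the smallest target probability. After fixing notation (Section 2), we obtain the following results.

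- Every context has a *width* $w\le\min\{n,m\}$, and $32RM^4 16^w\ln(2R/\epsilon)$ steps suffice for total variation distance $\epsilon$ from any start (Theorem 2).
- Suppose that the rows, or the columns, are independent and exchangeable with density at most $\theta$, in the sense of Definition 1. Then with high probability $w=O(\ln(nm)/(1-\theta))$. For fixed $\theta$ and polynomial $R$ the chain therefore mixes in polynomial time (Theorem 4, our main result). The shape of the context is arbitrary, and $O(\log(nm))$ of these rows or columns may be adversarial.
- The exponent in Theorem 4 is large. For independent entries of one fixed density and polynomially related $n,m$, a second algorithm samples within distance $o(1)$ of uniform in expected time $(n+m)^{1+o(1)}$, with high probability over the context (Theorem 5).
- Under the hypotheses of Theorem 4 we obtain approximate counting (Section 4) and, for efficiently computable integer weights, exact sampling (Section 5).

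**1.2 Motivation** Random databases with given item frequencies or given transaction lengths are standard null models in pattern mining. Even the simplest of them is too rich to list in polynomial time. For independent entries of fixed density and polynomially related $n$ and $m$, the number $N$ of concepts is $n^{\Theta(\log n)}$. Bodini [1] determines this number precisely and proves that it is concentrated, extending work of Lhote, Rioult and Soulet [15].

Denser contexts have many more concepts. For $n\times n$ contexts with independent entries of any density between $1/2$ and $1-n^{-1+\eta}$, with $\eta>0$ fixed, our bound for uniform sampling is $N^{O(1/\log n)}$ (Corollary 7).

**1.3 Related Work and Challenges** Concepts are the maximal independent sets of the bipartite complement of the context. Goldberg, Gysel and Lapinskas [10] showed that counting these approximately is as hard as approximate #SAT. By the reduction in [2], no polynomial-time sampler for all contexts exists unless NP = RP.

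Recent worst-case algorithms accordingly take superpolynomial time. Clinch et al. [5] obtain square-root savings for a range of approximate counting problems. Chen et al. [4] count concepts exactly in time $2^{o(n+m)}$, using the recent subexponential algorithms for counting satisfying assignments. The direct procedures of [3] are fast, but their distributions are over all itemsets. We know of no earlier polynomial-time sampler for the concepts of a random context. For the related Metropolis process on the cliques of a random graph, Jerrum [11] proved that reaching large cliques is slow.

The difficulty is that the state space can be far larger than the number of random entries. Very unlikely local configurations therefore occur somewhere in the lattice, and a bound for every start must cover them all. We embed the graph of all $k$-sets of attributes into the lattice, for a suitable $k$, and attach every concept to this graph by a lightly loaded path.

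The comparison of chains by paths follows Diaconis and Saloff-Coste [6]. One counting step uses fingerprints in the manner of Kleitman and Winston [12]. The direct sampler ends with an exhaustive search of a small residual instance, an idea used for random graphs by Krivelevich and Sudakov [13].

## 2 Background

**2.1 Formal concept analysis** A context $(A,O,\mathcal D)$ consists of nonempty sets of $n$ attributes and $m$ objects and a relation $\mathcal D\subseteq A\times O$; see [8]. An object $o$ *lacks* the attribute $a$ if $(a,o)\notin\mathcal D$. The *row* of $o$ is the set of attributes it has. The *transposed* context exchanges the roles of $A$ and $O$.

For $X\subseteq A$, let $O[X]$ be the set of objects that have all attributes in $X$, and define $A[Y]$ dually. Put $\phi(X)=A[O[X]]$. A *concept* is a pair $\langle I,E\rangle$ with $O[I]=E$ and $A[E]=I$. It is determined by its *intent* $I$, and also by its *extent* $E$. Hence the set $\mathcal C$ of concepts has size $N\le 2^{\min\{n,m\}}$. We write $C_X=\langle\phi(X),O[X]\rangle$.

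Concepts are ordered by inclusion of intents. A *cover* is a pair of comparable concepts with no concept strictly between them. Comparable concepts are joined by a monotone path of at most $n$ covers. For $h:\mathcal C\to\mathbb R$ put
$$\mathcal E(h)=\sum_{\text{covers }\{C,C'\}}(h(C)-h(C'))^2 .$$
This quantity is unchanged by transposition.

**2.2 The Metropolis process** Let $f:\mathcal C\to\mathbb R$ be strictly positive, let $\pi$ be its normalization, and let $R=\max f/\min f$. From $\langle I,E\rangle$, the algorithm of [2] proposes with probability $1/2$ the concept $C_{I\cup\{a\}}$ for a uniform $a\in A$. Otherwise it proposes the concept with intent $A[E\cup\{o\}]$ for a uniform $o\in O$. If $q$ denotes these proposal probabilities, the transition probabilities for $C\ne C'$ are
$$P(C,C')=\min\{q(C,C'),\;q(C',C)f(C')/f(C)\}.$$
The chain is reversible with respect to $\pi$. A step takes time $O(nm)$ plus the evaluation of $f$. The mixing time $\tau(\epsilon)$ is the least $t$ for which the $t$-step distribution, from every start, is within total variation distance $\epsilon\in(0,1)$ of $\pi$.

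If $\langle I,E\rangle\prec\langle I',E'\rangle$ is a cover, then any $a\in I'\setminus I$ proposes the upward move, and any $o\in E\setminus E'$ proposes the downward move. Also, $I$ and $E$ are never both empty, and choosing one of their elements leaves the state unchanged. Therefore
$$\pi(C)P(C,C')\ge\frac{\pi_{\min}}{2M}\ \text{ for all covers},\qquad P(C,C)\ge\frac1{2M}\ \text{ for all }C. \tag{2.1}$$

We use two standard facts. First, suppose that $P(C,C)\ge1/(2\Gamma)$ for all $C$ and that, for all $h$,
$$\operatorname{Var}_\pi h\le\Gamma\sum_{\{C,C'\}}\pi(C)P(C,C')(h(C)-h(C'))^2 .$$
Then every nontrivial eigenvalue of $P$ has modulus at most $1-1/\Gamma$, and the distance from $\pi$ after $t$ steps is at most $e^{-t/\Gamma}/\pi_{\min}$ [14, Chapters 12 and 13].

Second, call two $k$-subsets of $A$ *adjacent* if they differ by exchanging one element. For $1\le k<n$, the least nonzero Laplacian eigenvalue of the resulting graph is $n$ [7]. So for $1\le k\le n$, every function $H$ on $k$-sets with mean $\bar H$ satisfies
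$$\sum_X(H(X)-\bar H)^2\le\frac1n\sum_{\{X,X'\}\text{ adjacent}}(H(X)-H(X'))^2. \tag{2.2}$$

**2.3 Random contexts**

**Definition 1.** Let $0<\theta<1$. A random set $S\subseteq A$ is *$\theta$-diffuse* if its distribution is invariant under permutations of $A$ and
$$\mathbb P[X\cup\{a\}\subseteq S]\le\theta\,\mathbb P[X\subseteq S]\quad\text{for all }X\subseteq A,\ a\notin X .$$
A random context is *$\theta$-random with $b$ exceptions* if, in it or in its transpose, the rows of all objects outside a fixed set of at most $b$ objects are independent and $\theta$-diffuse.

The independent rows need not be identically distributed. The exceptional rows are arbitrary and may depend on the others. The parameter $\theta$ may depend on $n$ and $m$.

A set that contains each element independently with probability $p\le\theta$ is $\theta$-diffuse. So is a uniformly random set of a prescribed size of at most $\theta n$. The definition thus includes:

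- independent entries with arbitrary attribute frequencies of at most $\theta$;
- uniformly random contexts with prescribed row sums of at most $\theta n$, or with prescribed column sums of at most $\theta m$;
- the uniform distribution on all $2^{nm}$ contexts, with $\theta=1/2$.

## 3 Sampling Concepts

We first isolate three deterministic conditions that exclude bottlenecks. We then verify them for random contexts and deduce the main theorem.

**3.1 Balanced Contexts**

**Definition 2.** Let $1\le k\le n$ and $w\ge k$ be integers. A context is *$(k,w)$-balanced* if the following conditions hold.

- (B1) Every concept $\langle I,E\rangle$ has $|I|\le w$ or $|E|\le w$.
- (B2) Every $k$-set $X\subseteq A$ has a subset $X^\circ$ with $|\phi(X^\circ)|\le w$ and $|X\setminus X^\circ|\le w/\log_2(n+1)$.
- (B3) One can choose a $k$-subset $X(I)$ of every intent $I$ with $|I|\ge k$ so that no $k$-set is chosen more than $2^w$ times.

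The *width* of a context is the least $w$ for which the context or its transpose is $(k,w)$-balanced for some $k$.

Every context is $(1,n)$-balanced, with $X^\circ=X$. Hence the width is at most $\min\{n,m\}$.

**Lemma 1.** *If the context is $(k,w)$-balanced, then for every $h:\mathcal C\to\mathbb R$ there is a real number $z$ with*
$$\sum_{C\in\mathcal C}(h(C)-z)^2\le16\,n^2\,16^w\,\mathcal E(h).$$

*Proof.* Put $W=2^w$ and $d=\lfloor w/\log_2(n+1)\rfloor$. There are at most $(n+1)^d\le W$ sets of at most $d$ attributes. Fix the sets $X^\circ$ of (B2). Let $H(X)=h(C_{X^\circ})$, and let $z$ be the mean of $H$ over all $k$-sets.

We use the following observation twice. Suppose that a family of pairs of concepts is joined by paths of at most $2n$ covers, and that each concept lies on at most $Q$ of the paths. After erasing loops, Cauchy-Schwarz bounds the sum of the squared differences of $h$ over these pairs by $2nQ\,\mathcal E(h)$.

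*Paths between adjacent sets.* For adjacent $X,X'$ put $Z=X^\circ\cap X'^\circ$. Descend from $C_{X^\circ}$ to $C_Z$, and then ascend to $C_{X'^\circ}$. Every concept on this path has an intent of size at most $w$ that contains $Z$.

Given such a concept, there are at most $W$ possibilities for $Z$. The set $(X\cap X')\setminus Z$ lies in $(X\setminus X^\circ)\cup(X'\setminus X'^\circ)$, so there are at most $W^2$ possibilities for it. There are at most $n^2$ possibilities for the two exchanged attributes. Thus $Q\le n^2W^3$, and (2.2) gives
$$\sum_X(H(X)-z)^2\le2n^2W^3\,\mathcal E(h). \tag{3.3}$$

*Paths from arbitrary concepts.* For an intent $I$ with $|I|<k$, let $X(I)$ be any $k$-set containing $I$. Together with (B3), this assigns a $k$-set to every intent. No $k$-set is assigned more than $W+2^k\le2W$ times.

For a concept $\langle I,E\rangle$ put $X=X(I)$. Descend from the concept to $C_{I\cap X^\circ}$, and then ascend to $C_{X^\circ}$. We count the paths through a fixed concept $\langle J,F\rangle$.

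- Suppose $|I|<k$. Then $I\cap X^\circ\subseteq J$, and $J$ lies in $I$ or in $\phi(X^\circ)$, so $|J|\le w$. Moreover $|I\setminus X^\circ|\le d$. This leaves at most $W^2$ possibilities for $I$.
- Suppose $|I|\ge k$. Then the path only descends, so $E\subseteq F$ and $X^\circ\subseteq J$. If $|F|\le w$, there are at most $W$ possibilities for $E$. Otherwise $|J|\le w$ by (B1). There are then at most $W$ possibilities for $X^\circ$, at most $W$ for $X\setminus X^\circ$, and at most $W$ intents assigned to $X$.

Hence $Q\le2W^3$, and
$$\sum_{\langle I,E\rangle\in\mathcal C}\big(h(\langle I,E\rangle)-H(X(I))\big)^2\le4nW^3\,\mathcal E(h). \tag{3.4}$$
By $(x+y)^2\le2x^2+2y^2$, the sum in the lemma is at most twice the bound in (3.4) plus $4W$ times the bound in (3.3). This is at most $16n^2W^4\mathcal E(h)$. $\square$

**Theorem 2.** *For every context of width $w$ and every strictly positive $f$,*
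$$\tau(\epsilon)\le\big\lceil 32\,R\,M^4\,16^w\ln(2R/\epsilon)\big\rceil .$$

*Proof.* Apply Lemma 1 to the context or to its transpose. This gives $\operatorname{Var}_\pi h\le16\,\pi_{\max}M^2\,16^w\,\mathcal E(h)$. By (2.1), the first fact of Section 2.2 applies with $\Gamma=32RM^3\,16^w$. Finally, $1/\pi_{\min}\le R2^M$ and $\ln(R2^M/\epsilon)\le M\ln(2R/\epsilon)$. $\square$

**3.2 The Width of a Random Context**

**Lemma 3.** *Let $\ell\ge1$ be an integer with $n,m\le e^\ell$, and let $j=\lceil1/(1-\theta)\rceil$. A $\theta$-random context with $b$ exceptions has width at most $51200\,\ell j+b$ with probability at least $1-e^{-5\ell}$.*

*Proof.* By transposition we may assume that the rows are the independent sets. Call the non-exceptional objects *regular*, and let $O^*[X]$ be the set of regular objects in $O[X]$. The expectation $g(i)=\mathbb E|O^*[X]|$ depends only on $i=|X|$. Since $\theta\le e^{-1/j}$, it satisfies
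$$g(i+1)\le e^{-1/j}g(i). \tag{3.5}$$
Put
$$\sigma=64\ell j,\qquad\mu=4\sigma,\qquad r=100\mu .$$
If $g(0)\le\mu$ or $n\le40\ell j$, the claim follows from the bound $\min\{n,m\}$ on the width.

Otherwise, let $k_0$ be the largest index with $g(k_0)>\mu$. By (3.5) and $g(0)\le e^\ell$, we have $k_0\le\ell j$. Set
$$k=k_0+j,\qquad s=20k .$$
Then $j\le k\le2\ell j$ and $s\le40\ell j<n$. Moreover $g(k)\le\mu<g(k-j)$.

Call an object *nearly full* on an $s$-set if it lacks at most $s/(16j)$ of its attributes. We show that each of the following statements fails with probability at most $e^{-7\ell}$.

- (E1) On every $s$-set, fewer than $\sigma$ regular objects are nearly full.
- (E2) Every $k$-set $X$ has a subset $X^\circ$ of size $k-j$ with $|O^*[X^\circ]|\ge\sigma$.
- (E3) Every set $I$ with $k\le|I|\le s$ has a $k$-subset $X$ with $|O^*[X]|\le|O^*[I]|+r$.

*Proof of (E1).* Fix an $s$-set $S$, and let $Z$ count the regular objects that are nearly full on it. A nearly full object has all attributes of a uniformly random $(s/2)$-subset of $S$ with probability at least $(1-1/(8j))^{s/2}\ge e^{-s/(8j)}$. Therefore, by (3.5),
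$$\mathbb EZ\le e^{s/(8j)}g(s/2)\le\mu\,e^{s/(8j)-(s/2-k)/j}\le\mu\,e^{-s/(4j)} .$$
The variable $Z$ is a sum of independent indicators. Since $s/j\ge20$, we have $4e\le e^{s/(8j)}$. Hence
$$\mathbb P[Z\ge\sigma]\le(e\,\mathbb EZ/\sigma)^\sigma\le e^{-s\sigma/(8j)}=e^{-8\ell s}.$$
There are at most $e^{\ell s}$ sets $S$.

*Proof of (E2).* Fix $X$ and choose $u=\lfloor k/j\rfloor\ge k/(2j)$ disjoint $j$-subsets $J_1,\dots,J_u$ of $X$. The sets $O^*[X\setminus J_i]\setminus O^*[X]$ are pairwise disjoint. Their total size $Z$ is a sum of independent indicators, and by (3.5)
$$\mathbb EZ=u\,(g(k-j)-g(k))\ge u(1-e^{-1})\mu\ge2u\sigma .$$
The Chernoff bound gives $\mathbb P[Z<u\sigma]\le e^{-u\sigma/4}\le e^{-8\ell k}$. If $Z\ge u\sigma$, then one of the sets $X\setminus J_i$ is as required. There are at most $e^{\ell k}$ sets $X$.

*Proof of (E3).* Fix a sequence $a_1,\dots,a_t$ of distinct attributes with $k<t\le s$. Let $Z_i$ count the regular objects that lack exactly one of $a_1,\dots,a_i$. Then
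$$\mathbb EZ_i=i\,(g(i-1)-g(i)).$$
Write $T=\sum_{i=k+1}^tZ_i=\sum_o\xi_o$, where $\xi_o$ is the number of indices $i\in\{k+1,\dots,t\}$ at which $o$ is counted. The variables $\xi_o$ are independent.

Let $\lambda=1/(2j)$. The $\nu$-th index at which $o$ is counted is at least $k+\nu$. Consequently
$$e^{\lambda\xi_o}-1\le(e^\lambda-1)\sum_{i=k+1}^te^{\lambda(i-k-1)}\,\mathbf 1[o\text{ is counted in }Z_i].$$
Summation by parts and the bound $g(k+\nu)\le\mu e^{-2\lambda\nu}$ give
$$\sum_{i=k+1}^te^{\lambda(i-k-1)}(g(i-1)-g(i))\le\mu+(1-e^{-\lambda})\,\mu\sum_{\nu\ge1}e^{-\lambda\nu}\le2\mu .$$
Using $e^\lambda-1\le2\lambda$ and $i\le s$, we obtain
$$\ln\mathbb Ee^{\lambda T}\le\sum_o(\mathbb Ee^{\lambda\xi_o}-1)\le4\lambda s\mu .$$
Thus $\mathbb P[T\ge5s\mu]\le e^{-\lambda s\mu}=e^{-128\ell s}$. There are at most $sn^s\le e^{2\ell s}$ sequences. So, except with probability $e^{-7\ell}$, all of them have $T<5s\mu=kr$.

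Now let $k\le|I|=t\le s$. Delete attributes $a_t,a_{t-1},\dots,a_{k+1}$ from $I$, each time choosing one whose deletion increases $|O^*[\cdot]|$ least. Name the remaining attributes $a_1,\dots,a_k$. When $i$ attributes are left, the $i$ possible increases sum to $Z_i$. The chosen increase is therefore at most $Z_i/k$, and the total increase is at most $T/k\le r$. This proves (E3).

All three statements hold with probability at least $1-3e^{-7\ell}\ge1-e^{-5\ell}$. Assume that they do. We show that the context is $(k,w)$-balanced for $w=2r+b=51200\,\ell j+b$. Note that $\log_2(n+1)\le2\ell$.

*Conditions (B1) and (B2).* By (E1), a set of at least $s$ attributes is shared by fewer than $\sigma$ regular objects. So a concept with $|I|\ge s$ has $|E|<\sigma+b$, which gives (B1). For the same reason, the set $X^\circ$ of (E2) has $|\phi(X^\circ)|<s$. Since $j\log_2(n+1)\le w$, this gives (B2).

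*Condition (B3).* For an intent $I$ with $|I|\ge k$, choose $I'\subseteq I$ of size $\min\{|I|,s\}$. Let $X(I)$ be the subset of $I'$ supplied by (E3). Fix a $k$-set $X$. We count the intents $I$ with $X(I)=X$.

If $|O^*[X]|\le2r$, their extents are subsets of $O[X]$, so there are at most $2^{2r+b}$ of them.

Suppose instead that $|O^*[X]|>2r$. An intent with $|I|\ge s$ would give $|O^*[X]|<\sigma+r$, by (E1) and (E3). Hence $I'=I$ and $|O^*[X]\setminus O^*[I]|\le r$.

We encode $I$ as follows. Start with $Y=O^*[X]$. While some $a\in I$ is lacked by more than $|Y|/(32j)$ objects of $Y$, record $a$ and remove those objects from $Y$. The set $Y$ always contains $O^*[I]$. So at most $r$ objects are ever removed, and $|Y|>r$ throughout. Each round removes more than $r/(32j)$ objects, so fewer than $32j$ attributes are recorded.

The final $Y$ is determined by $X$ and the recorded attributes. The intent $I$ lies in the set $U$ of attributes lacked by at most $|Y|/(32j)$ objects of this $Y$. If $U$ contained an $s$-set, then by averaging at least $|Y|/2\ge\sigma$ objects of $Y$ would be nearly full on it. This contradicts (E1), so $|U|<s$. The number of intents is therefore at most
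$$(n+1)^{32j}\,2^s\le2^{104\ell j}\le2^w.\qquad\square$$

**3.3 Number of Iterations** We can now replace the limit in [2, Theorem 3] by a polynomial bound.

**Theorem 4.** *There is an absolute constant $c$ with the following property. Let $n,m\ge2$, and let the context be $\theta$-random with $b$ exceptions. With probability at least $1-(nm)^{-5}$, simultaneously for all strictly positive $f$ and all $\epsilon\in(0,1)$, the Metropolis process satisfies*
$$\tau(\epsilon)\le16^b\,(nm)^{c/(1-\theta)}\,R\,\ln(2R/\epsilon).$$

*Proof.* Apply Lemma 3 with $\ell=\lceil\ln(nm)\rceil\le2\ln(nm)$, and note that $j\le2/(1-\theta)$. Insert the resulting width into Theorem 2. $\square$

In particular, the bound holds with $\theta=1/2$ and $b=0$ for all but a fraction $(nm)^{-5}$ of all contexts on $A$ and $O$.

**3.4 Direct Sampling** For identically distributed entries there is a much faster method. Fix $p\in(0,1)$ and $\alpha>0$, and let $\ln m=\alpha\ln n+O(1)$. Suppose that the entries of the context are independent and present with probability $p$. We use Bodini's theorem that in this model $N/\mathbb EN\to1$ in $L^1$ [1, Theorem 5.8].

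Put $L=\ln n$. Let $k$ and $l$ be the largest integers with $mp^k\ge L^6$ and $np^l\ge L^6$. Both are $\Theta(L)$. Set
$$y=\lfloor(1+1/L)mp^k\rfloor,\qquad T=\lceil\exp((\ln L)^3)\rceil .$$
Fix orders on $A$ and $O$. A *seed* is a pair $(X,Y)$ with $|X|=k$, $|Y|=l$ and $X\times Y\subseteq\mathcal D$. The *first seed* of a concept with $|I|\ge k$ and $|E|\ge l$ consists of its first $k$ attributes and its first $l$ objects.

**Algorithm 1** Direct Concept Sampling

1. Draw a uniform $k$-set $X\subseteq A$ and compute $O[X]$.
2. Draw a uniform $l$-subset of $\{1,\dots,y\}$. Let $Y$ be the objects of $O[X]$ at these positions. Restart if one of them does not exist.
3. List the concepts with $I\supseteq X$ and $E\supseteq Y$. Restart as soon as there are more than $T$.
4. Draw a uniform $i\in\{1,\dots,T\}$. If the $i$-th listed concept exists and has first seed $(X,Y)$, return it. Otherwise restart.

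**Theorem 5.** *In this model, the context has the following property with probability $1-o(1)$. Given random access to the entries, Algorithm 1 takes expected time $(n+m)\exp(O((\ln\ln n)^3))$, and its output is within total variation distance $o(1)$ of the uniform distribution on $\mathcal C$.*

*Proof.* Apply the Chernoff bound to each of the $\exp(O(L^2))$ sets of $k$ attributes or $l$ objects. Each failure probability is at most $e^{-L^4/3}$. So with probability $1-o(1)$, all $k$-sets have $|O[X]|\le y$ and all $l$-sets have $|A[Y]|\le2np^l$. Both bounds are at most $K=\lceil2L^6/p\rceil$.

On this event, a trial selects each seed with probability $1/\big(\binom nk\binom yl\big)$. Let $\nu(X,Y)$ be the number of concepts containing the seed $(X,Y)$. The output is then uniform on the concepts whose first seed exists and has $\nu\le T$. We show that only $o(N)$ concepts are excluded.

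*A lower bound on $N$.* Put $\beta(i,h)=\binom ni\binom mhp^{ih}$, so that $\beta(k,l)$ is the expected number of seeds. Let $k'=\lceil\log_{1/p}m\rceil$ and $l'=\lceil\log_{1/p}n\rceil$. A given $k'\times l'$ rectangle of ones is a concept with conditional probability at least $(1-1/n)^n(1-1/m)^m\ge1/16$.

We get from $(k,l)$ to $(k',l')$ by $O(\ln L)$ unit increments. An increment of $i$ multiplies $\beta$ by $(n-i)p^h/(i+1)=\Omega(1/L)$, and likewise for $h$. Hence
$$\mathbb EN\ge\beta(k,l)\exp(-O((\ln L)^2)). \tag{3.6}$$
By Bodini's theorem, $N\ge\mathbb EN/2$ with probability $1-o(1)$.

*Concepts without a seed.* The number of concepts with $|I|<k$ is at most
$$k\binom nk\le k\,\beta(k,l)\,(l/L^6)^l,$$
which is $o(\mathbb EN)$ by (3.6). The case $|E|<l$ is symmetric.

*Seeds with large $\nu$.* The concepts containing a seed $(X,Y)$ correspond to the concepts of the subcontext on $A[Y]\setminus X$ and $O[X]\setminus Y$. Condition on the entries in $A\times Y$ and $X\times O$, and suppose that both sides of the subcontext have size at most $K$. Its entries are still independent with density $p$.

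If its largest square of ones has side $d$, then each of its concepts has a side of size at most $d$. So $\nu\le2(K+1)^d$, and the conditional second moment satisfies
$$\mathbb E\nu^2\le\sum_{d\ge0}4(K+1)^{2d}K^{2d}p^{d^2}=\exp(O((\ln L)^2)).$$
At most $\sum_{(X,Y)}\nu(X,Y)^2/T$ concepts contain a seed with $\nu>T$. Restricted to seeds whose subcontext has both sides of size at most $K$, this sum has expectation at most $\beta(k,l)\exp(O((\ln L)^2))/T=o(\mathbb EN)$. On the event above the restriction omits no seed. Markov's inequality now proves the claim about the distribution.

*Running time.* Since $l=O(L)$, we have $\binom nk\binom yl=O(\beta(k,l))$. By (3.6), a trial therefore succeeds with probability $\exp(-O((\ln L)^3))$. Computing $O[X]$ and $A[Y]$ takes time $O((n+m)L)$. Listing up to $T+1$ concepts of the subcontext takes time $TL^{O(1)}$ with a polynomial-delay algorithm such as NextClosure [8]. $\square$

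## 4 Concept Counting

The product estimator of [2, Section 4] approximates $N$ within a factor $1\pm\epsilon$ with probability at least $3/4$. For each $i\le m$, it uses $O(m/\epsilon^2)$ samples from the context formed by the first $i$ objects. These samples must be within distance $O(\epsilon/m)$ of uniform. Our bounds supply them.

**Corollary 6.** *Let $n,m\ge2$, and let the context be $\theta$-random with $b$ exceptions. With probability at least $1-(nm)^{-4}$ over the context, the following holds for all $\epsilon\in(0,1/2]$. Given $\theta$ and $b$, one can approximate $N$ within a factor $1\pm\epsilon$, with success probability at least $3/4$, in time $16^b(nm)^{O(1/(1-\theta))}\epsilon^{-2}\ln(1/\epsilon)$.*

*Proof.* Each of the $m$ subcontexts is $\theta$-random with $b$ exceptions. This is clear for independent rows. For independent columns it holds because the restriction of a $\theta$-diffuse set to a fixed subset is $\theta$-diffuse. Apply Lemma 3 to each subcontext with $\ell=\lceil\ln(nm)\rceil$, take a union bound, and use Theorem 2 with $R=1$. $\square$

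Condition (B2) also bounds $N$ from below. This lets us compare sampling with listing over a wide range of densities.

**Corollary 7.** *Fix $\eta\in(0,1)$. Let $m=n$, and let the entries be independent with density $p$, where $1/2\le p\le1-n^{-1+\eta}$. With probability $1-o(1)$,*
$$\ln N\ge\frac{\eta^2(\ln n)^2}{9(1-p)},$$
*and the uniform target has $\tau(1/4)\le N^{O(1/\ln n)}$.*

*Proof.* In a $(k,w)$-balanced context, the map $X\mapsto C_{X^\circ}$ takes each value at most $4^w$ times, as in the proof of Lemma 1. Hence $N\ge4^{-w}\binom nk$.

Use the proof of Lemma 3 with $\theta=p$ and $\ell=\lceil2\ln n\rceil$. For large $n$ we have $40\ell j<\mu\le n^{1-\eta/2}$, so its main case applies and $k\le n^{1-\eta/2}$. From $np^k=g(k)\le\mu$ and $\ln(1/p)\le2(1-p)$, we get $k\ge\eta\ln n/(4(1-p))$. Therefore
$$\ln\binom nk\ge k\ln\frac nk\ge\frac{\eta^2(\ln n)^2}{8(1-p)}.$$
Since $w=O(\ln n/(1-p))$, the bound on $N$ follows. Theorem 4 gives $\ln\tau(1/4)=O(\ln n/(1-p))$. $\square$

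## 5 Application to Local Pattern Mining

Theorem 4 holds for all potentials at once, so $f$ may depend on the data and on arbitrary class labels. The three kinds of potential used in [2] have polynomial $R$:

- support, $f=1+|E|$, has $R\le m+1$;
- area, $f=1+|I||E|$, has $R\le nm+1$;
- binomial quality, truncated from below at a constant $c_0\in(0,1)$, has $R\le1/c_0$.

For fixed $\theta$ and $b=O(\log(nm))$, all three are therefore sampled in polynomial time with high probability.

Perfect sampling is raised as a further goal in [2]. Because our bound is logarithmic in $1/\epsilon$, it can be achieved by a known correction technique; see Göbel et al. [9].

**Corollary 8.** *Let $f$ be computable in polynomial time, with values in $\{1,\dots,R\}$. Given $R$ and an upper bound $w\le M$ on the width, a concept can be drawn exactly according to $\pi$ in expected time $R\,16^w(M\ln(2R))^{O(1)}$.*

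*Proof.* Let $\delta=(2^MR)^{-a}$ for a positive integer constant $a$, and let $\epsilon=\delta/(2^MR)\le\delta\pi_{\min}$. Let $\pi'$ be the distribution reached from a fixed start after the number $t$ of steps given by Theorem 2. Then $\pi'\le(1+\delta)\pi$ pointwise. Hence $\rho=(\pi-(1-\delta)\pi')/\delta$ is a probability distribution.

With probability $1-\delta$, simulate the chain. Otherwise, compute $\rho$ exactly by listing $\mathcal C$ and forming $P^t$, and draw from $\rho$. The output has distribution $\pi$. The second branch takes expected time $(2^MRt)^{O(1)}$, and $t\le O(a)\,(2^MR)^{O(1)}$, with exponents independent of $a$. For a large enough constant $a$, this branch therefore contributes $O(1)$ to the expected time. $\square$

## 6 Discussion

The Metropolis process of [2] mixes in polynomial time on almost all contexts, from every start and for every target of polynomial range. The result extends to arbitrary row sums, or arbitrary column sums, of density bounded away from one. It does not improve the running time on worst-case contexts, where the width can be linear in the smaller side.

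The linear dependence on $R$ is necessary up to polynomial factors. Let $f$ equal $R\le N-1$ at one concept and $1$ elsewhere. That concept has stationary probability at most $1/2$. It has at most $n+m$ possible successors, and the chain moves to each with probability at most $1/R$. Hence $\tau(1/4)\ge R/(4(n+m))$.

We have not optimized the constant in Theorem 4; the proof gives $c=6\cdot10^5$. The theorem therefore does not justify the particular step number used in the experiments of [2]. Theorem 5 shows that near-linear time is attainable by a different algorithm in the simplest model. We leave open the true exponent of the chain, whether the factor $1/(1-\theta)$ is needed, and what happens when row and column sums are prescribed together.
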